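\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\vn}{\varoast}
\newcommand{\cn}{\boxast}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Computing Helstrom Thresholds for Sparse-Graph Codes\\ on Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Density evolution gives the noise thresholds of LDPC codes under belief propagation with quantum messages. For optimal (Helstrom) decoding on mixed-state channels, no method of computing thresholds has been available. We give one. For regular LDPC ensembles with $3\le d_v<d_c$, and any binary-input symmetric classical-quantum channel followed by depolarizing noise, the optimal block-error probability jumps from 0 to 1 at a noise level that can be computed to any precision. The algorithm is not efficient. It rests on a formula, with an explicit error bound, for the limiting conditional entropy of random-graph ensembles with prescribed bounded degrees, finite abelian alphabets, and arbitrary finite-dimensional quantum outputs. The formula also gives the entanglement of Bell-measured tensor networks on these graphs.

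Finally, we show that thresholds are computable even though messages cannot be quantized computably. Every binary-input symmetric channel can be replaced, with entropy error at most $\delta$ per use in every linear code, by a mixture of channels whose dimension depends only on $\delta$. No computable function of $1/\delta$ bounds this dimension.
\end{abstract}

\section{Introduction}

On a classical channel, low-density parity-check (LDPC) codes~\cite{Gallager} have two noise thresholds. One belongs to belief propagation and is found by density evolution~\cite{RU}. The other belongs to the optimal decoder. Statistical physics predicts that the second is also determined by density evolution, through the Bethe entropy of its fixed points. Under various conditions, this has been proved for the erasure channel~\cite{MMU}, as a bound for symmetric channels~\cite{Mon05}, and as an equality for large classes of ensembles with even check degree~\cite{GMU}. The interpolation arguments in~\cite{Mon05,GMU} use convexity, which comes from expanding the entropy in real moments of a log-likelihood ratio.

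For classical-quantum (CQ) channels with pure outputs, Renes introduced belief propagation with quantum messages (BPQM)~\cite{Renes17}. It is optimal on trees~\cite{PR}, and a two-stage version decodes random regular LDPC codes throughout its density-evolution success region~\cite{MPRP}. Its threshold equals a classical reconstruction threshold~\cite{JNZ}. These results concern pure states and local decoding.

Brandsen, Mandal, and Pfister~\cite{BMP} extended BPQM to binary-input symmetric CQ (BSCQ) channels with mixed outputs. Their paired measurement replaces a channel by a mixture of qubit channels with the same Helstrom error. This makes density evolution possible, but the resulting decoder (PMBPQM) is suboptimal. They point out that no method is known for computing LDPC thresholds under optimal decoding. Their construction also raises a second question: would channels of some larger dimension be an accurate substitute for every message?

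In this work, we answer both questions. For regular ensembles with $3\le d_v<d_c$ and any BSCQ channel under increasing depolarization, optimal decoding has a sharp threshold, and this threshold is computable (Theorem~\ref{thm:threshold}). The qubit channels of~\cite{BMP} form such families. The main step is to determine the limiting conditional entropy of a general ensemble with prescribed bounded degrees. It is within $O(1/w)$ of an explicit average of entropies on trees of depth $w^2$ (Theorem~\ref{thm:chain}), and it equals the largest Bethe entropy of a fixed point (Theorem~\ref{thm:bethe}). No convexity or parity assumption is needed. Because degrees are prescribed, the result also applies to tensor networks at fixed bond dimension (Corollary~\ref{cor:tn}).

For the second question, we show that a finite dimension suffices for each accuracy, but that it has no computable bound (Theorem~\ref{thm:uncomp}). In particular, the computability of the threshold does not follow from the Bethe formula by discretizing the space of messages. The proof encodes the nonlocal games of $\mathrm{MIP}^*=\mathrm{RE}$~\cite{MIP} into the entropy of a single bit node. Our substitute channel need not be obtainable from the original one; compression by physical operations is studied in~\cite{WCDHW}.

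Several ideas come from earlier work. The use of spatial coupling to study an uncoupled code is due to Giurgiu, Macris, and Urbanke~\cite{GMU}. Revealing a few symbols to remove correlations is the pinning method of~\cite{Mon08,CKPZ}. Our potential function and the classical case of Lemma~\ref{lem:pos} follow~\cite{KYMP}. The main new tool is Lemma~\ref{lem:dec}, which shows that symbols with small conditional mutual information combine as if they had been sent over independent CQ channels. Its proof builds on Petz's theory of sufficiency~\cite{Petz} and its stability~\cite{CV}.

\section{Notation}

We write $[m]=\{1,\ldots,m\}$. A \emph{symbol} is an element of a fixed finite abelian group $\Gamma$ of order $q\ge2$. Entropies use base $q$, except in the appendices, where they use $\ln$. All quantum systems are finite-dimensional. The Schatten norms are $\|\cdot\|_p$ and the operator norm is $\|\cdot\|$. To \emph{pin} a symbol is to reveal it to the receiver.

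\subsection{Classical-Quantum Channels}

\begin{defn}
A CQ channel $x$ maps each $z\in\Gamma$ to a density matrix $x(z)$. For uniform input $Z$ and output $B$, we set $H(x)=H(Z|B)$. The channel is BSCQ if $\Gamma=\mathbb Z_2$ and $x(1)=Ux(0)U$ for a unitary with $U^2=\I$. In a \emph{mixture} of channels, the receiver is told which one was used. The perfect channel is $\top$ and the useless channel is $\bot$.
\end{defn}

\begin{defn}
To \emph{attach} a channel $y$ to a symbol $Z$, draw an independent uniform $Z'$ and give the receiver $Z-Z'$ and the output $B'$ of $y$ on input $Z'$. For channels $x,y$, define
\begin{equation}\label{eq:pair}
\ip xy=H(Z\,|\,B,B',Z-Z')=H(x)+H(y)-H(Z-Z'\,|\,B,B').
\end{equation}
\end{defn}

This pairing is symmetric and affine in each argument, with $\ip x\top=0$ and $\ip x\bot=H(x)$. For BSCQ channels, $\ip xy=H(x\vn y)$ and the last term of~\eqref{eq:pair} is $H(x\cn y)$. Here $\vn$ and $\cn$ are bit-node and check-node combining~\cite{BMP}.

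\subsection{Sparse-Graph Ensembles}

\begin{defn}
A \emph{template} is a finite list of nodes. Each node $v$ has finitely many sockets and a CQ channel whose input $Z_v$ consists of one symbol per socket. Each socket has a class $c\in\{\pm1,\ldots,\pm r\}$, and the numbers of sockets in the classes satisfy $N_c=N_{-c}\ge1$. Put $N=\sum_{c>0}N_c$.

To form the $n$-th graph, take $n$ copies of the template and match class $c$ to class $-c$ uniformly at random, independently for each $c>0$. All socket symbols are independent and uniform. The observation $Y$ consists of the graph, all node outputs, and the difference of the two symbols on each edge. We set $H_n=H(Z|Y)$, where $Z$ lists all symbols.
\end{defn}

For the $(d_v,d_c)$-regular LDPC ensemble on a channel $W$, take $d_c$ bit nodes with $d_v$ sockets of class $1$, and $d_v$ check nodes with $d_c$ sockets of class $-1$. A bit node outputs $W(Z_1)$ and the differences $Z_i-Z_1$. A check node outputs the sum of its symbols. The classical outputs specify a coset of a random regular code of length $d_cn$. If $W$ is BSCQ, the coset is removed by applying $U$ to some outputs. Then $H_n$ is the average conditional entropy of a uniform codeword. Irregular, protograph, and nonbinary coset ensembles are described in the same way.

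\section{Density Evolution with Optimal Messages}

\subsection{Representation of CQ Channels}

\begin{lem}\label{lem:pos}
If $x'$ is a degraded version of $x$ and $y'$ is a degraded version of $y$, then $\ip{x'-x}{y'-y}\ge0$.
\end{lem}
\begin{IEEEproof}
By~\eqref{eq:pair}, $\ip xy+S(Z-Z',B,B')$ is a function of $x$ plus a function of $y$. Dilate the degrading maps to isometries $B\to AE$ and $B'\to A'E'$. The mixed difference then equals $I(E:E'\,|\,A,A',Z-Z')$, which is nonnegative by strong subadditivity.
\end{IEEEproof}

Identify a channel $x$ with the bounded function $V\mapsto\ip xV$ on the set of channels. Let $\cP$ be the closure of the channels in the norm
\[ \|x-x'\|=\sup_V|\ip xV-\ip{x'}V|. \]
The pairing is 1-Lipschitz in each argument, so it extends to $\cP$. For $\Gamma=\mathbb Z_2$, adding a known random bit to the input turns any channel into a BSCQ channel representing the same point.

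Write $x\succeq x'$ if $x'-x$ lies in the closed convex cone generated by the differences $V'-V$, where $V'$ is a degraded version of $V$. By continuity, Lemma~\ref{lem:pos} holds whenever $x\succeq x'$ and $y\succeq y'$. Applying it to $\top\succeq V$ and $V\succeq\bot$ gives
\begin{equation}\label{eq:ord}
\|x-x'\|=H(x')-H(x)\qquad\text{if }x\succeq x'.
\end{equation}
Thus monotone sequences in $\cP$ converge. The next lemma is proved in Appendix~\ref{app:exp}.

\begin{lem}\label{lem:compact}
The space $\cP$ is compact.
\end{lem}

\subsection{Channel Combining for General Nodes}

A \emph{message} is a tuple $x=(x_c)_c$ of channels, one for each class. Messages are ordered and mixed componentwise. Put $[x,y]=\sum_cN_c\ip{x_c}{y_{-c}}$, where the sum includes both signs.

\begin{defn}
Attach $x_{-c}$ to every socket of class $c$ in the template. Let $\Psi(x)$ be the sum over nodes $v$ of the entropy of $Z_v$ given the output and attachments of $v$. The \emph{outgoing channel} at a socket maps its symbol to the node output and the attachments at the other sockets. Let $\Phi(x)_c$ be the uniform mixture of the outgoing channels of class $c$. The map $\Phi$ is \emph{density evolution}, and the \emph{Bethe entropy} is
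\[ \cB(x)=\Psi(x)-\tfrac12[x,x]. \]
\end{defn}

\begin{lem}\label{lem:node}
The maps $\Psi$ and $\Phi$ extend to Lipschitz maps on $\cP^{2r}$, and $\Phi$ preserves $\succeq$. The derivative of $\Psi$ at $x$ toward $x'$ is $[\Phi(x),x'-x]$. If $x\succeq x'$ or $x'\succeq x$, then
\begin{equation}\label{eq:cvx}
\Psi(x')\ge\Psi(x)+[\Phi(x),x'-x].
\end{equation}
\end{lem}
\begin{IEEEproof}
Vary the attachment $y$ at one socket. By the chain rule, the node entropy is $\ip uy$ plus a constant, where $u$ is the outgoing channel there. This gives the Lipschitz bound and the derivative for $\Psi$.

Let $u'$ be the outgoing channel at another socket. Then $\ip{u'}V$ is the node entropy with $V$ attached there, minus the node entropy with $\top$ attached there. Hence differences of $y$ are sent to differences of $u'$ by a linear map of norm at most 2. Degrading $y$ degrades $u'$, so this map preserves the cone. The claims for $\Phi$ follow by continuity.

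Finally, the gap in~\eqref{eq:cvx} is $\int_0^1[\Phi(x+t(x'-x))-\Phi(x),x'-x]\,dt$. It is nonnegative by Lemma~\ref{lem:pos}.
\end{IEEEproof}

\subsection{Decoupling of Symbols}

A \emph{local observation of size $n$} consists of three parts:
\begin{enumerate}
\item the outputs of $O(n)$ nodes from a fixed finite list;
\item a bounded number of independent uniform orderings of sets of their sockets;
\item classical symbols, each computed from independent noise and at most two sockets that are specified by their ranks in the orderings. Each rank is used at most once.
\end{enumerate}
A rank that is not used is \emph{free}. The following lemmas are proved in Appendix~\ref{app:dec}.

\begin{lem}\label{lem:var}
If $\sigma$ is the state of a local observation of size $n$, then $\ln\sigma$ has variance $O(n)$ in the state $\sigma$.
\end{lem}

\begin{lem}\label{lem:dec}
Consider a sequence of local observations $Y$ of size $n$, and let $m=\lceil n^{2/3}\rceil$. Let $a_0,\ldots,a_m$ be the symbols at free ranks of one ordering, and $b_0,\ldots,b_m$ those at free ranks of another. Suppose that
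\[ I(a_0b_0:a_1b_1\cdots a_mb_m\,|\,Y)\to0. \]
If $(b_0',Y')$ is an independent copy of $(b_0,Y)$, then $H(a_0-b_0|Y)-H(a_0-b_0'|Y,Y')\to0$.
\end{lem}

Permuting the free ranks of one ordering only relabels the classical part of $Y$. We refer to this symmetry as \emph{exchangeability}.

\section{Results for Random Graphs}

\subsection{Invariance Under Spatial Coupling}

Fix $L$ and place $n$ copies of the template at each position $j\in\mathbb Z_L$. Order the sockets of each class at each position independently and uniformly. For $c>0$, a \emph{level} consists of the $2L$ sockets of classes $\pm c$ that have a given rank. Give each level an integer offset $k$, and join its class-$c$ socket at $j$ to its class-$(-c)$ socket at $j+k$. We call the result a \emph{ring}.

\begin{lem}\label{lem:ring}
The conditional entropy of the ring is $LH_n+o(n)$, uniformly in the offsets.
\end{lem}
\begin{IEEEproof}
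With all offsets zero, the ring consists of $L$ independent copies of the ensemble. It therefore suffices to change the offsets of one pair of classes at a cost of $o(n)$.

Let $P=\lceil n^{5/6}\rceil$ and $m=\lceil n^{2/3}\rceil$. Set aside $P+m$ levels of this pair. Pin $t$ of them and leave the others free, where $t$ is uniform on $\{0,\ldots,P-1\}$. This changes the entropy by $O(P)=o(n)$.

Take any other level of the pair, make it free, and call the observation $Y_t$. Let $a_j,b_j$ be the symbols of this level, and let $\varphi(t)\in[0,2L]$ be their joint entropy given $Y_t$. Their conditional mutual information with $m$ other free levels is $I_t=\varphi(t)-\varphi(t+m)$. Telescoping gives $\E I_t\le2Lm/P\to0$.

Joining the level with offset $k$ lowers the entropy by $H((a_j-b_{j+k})_j|Y_t)$. By exchangeability, the pair $(a_j,b_{j+k})$ has conditional mutual information at most $I_t$ with the other pairs. So the decrease is $\sum_jH(a_j-b_{j+k}|Y_t)+O(I_t)$. By Lemma~\ref{lem:dec} and Markov's inequality, its average over $t$ is
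\[ \E\sum_jH(a_j-b'_{j+k}\,|\,Y_t,Y_t')+o(1). \]
The error is uniform because Lemma~\ref{lem:dec} applies to every sequence of offsets. By rotation symmetry, the channels $b_j\to Y_t$ are unitarily equivalent for all $j$. The displayed sum is therefore independent of $k$. Each offset can be changed at a cost of $o(1)$, and there are $O(n)$ of them.
\end{IEEEproof}

\subsection{Density Evolution on a Chain}

Fix an integer $w\ge2$, and put $L=w^2$ and $g(k)=(1-1/w)^{|k|}/(2w-1)$. Then $g$ is a probability distribution on $\mathbb Z$ with
\begin{equation}\label{eq:g}
\sum_k|k|g(k)\le w,\qquad g(k+1)\ge(1-1/w)g(k).
\end{equation}
A \emph{profile} is a sequence of messages $(x_j)_{j\in\mathbb Z}$ with $x_j=\top$ for $j\le0$ and $x_j=\bot$ for $j>L$. For $\eps\in[0,1]$ and $j\in[L]$, define
\[ (M_\eps x)_j=\eps\top+(1-\eps)\sum_kg(k)x_{j+k},\qquad(\Phi_\eps x)_j=\Phi((M_\eps x)_j),\qquad\cE(x)=\frac1{2L}\sum_{i,j\in[L]}g(i-j)[x_i,x_j]. \]
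Let $x^-_t(\eps)$ and $x^+_t(\eps)$ be the results of $t$ iterations of $\Phi_\eps$, started from $\bot$ and from $\top$ on $[L]$, respectively. Put
\[ e^\pm(\eps)=\cE(x^\pm_L(\eps))\in[0,N],\qquad h_w=\int_0^1e^-(\eps)\,d\eps. \]
The function $e^-$ is a polynomial whose coefficients are finite rational combinations of entropies of explicit states. Hence $h_w$ is computable whenever the node channels are.

\begin{thm}\label{thm:chain}
For every template, the limit $h=\lim_nH_n/n$ exists, and $|h-h_w|\le2N/w$ for every $w\ge2$.
\end{thm}
\begin{IEEEproof}
We first show that the two iterations nearly agree. Let $1-\eps'=(1-\eps)(1-1/w)$. We claim that
\[ x^-_t(\eps')_j\succeq x^+_t(\eps)_{j+L-t}\qquad(j\in\mathbb Z,\ 0\le t\le L). \]
This holds at $t=0$ by the boundary values. Assume it for $t<L$ and put $s=L-t-1$. At time $t+1$, the cases $j\le0$ and $j+s>L$ are trivial. In the other cases,~\eqref{eq:g} gives
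\[ (M_{\eps'}x_t^-(\eps'))_j\succeq\eps'\top+(1-\eps')\sum_kg(k)\,x^+_t(\eps)_{j+s+k+1}\succeq(M_\eps x_t^+(\eps))_{j+s}. \]
Applying $\Phi$ proves the claim. At $t=L$ it gives $e^-(\eps')\le e^+(\eps)$, and so
\begin{equation}\label{eq:slide}
h_w-N/w\le\int_0^1e^+(\eps)\,d\eps\le h_w.
\end{equation}

Next, take a ring whose offsets have empirical distribution tending to $g$ in every pair of classes. Number the positions $1,\ldots,L$ and cut each edge that wraps around. Pin the socket whose partner would lie at a position at most $0$, and leave the other socket free. At most $nNw+o(n)$ edges are cut, and each cut changes the entropy by at most 1.

Now pin each remaining edge and each free socket independently with probability $\eps$. Let $f(\eps)$ be the conditional entropy divided by $nL$. Lemma~\ref{lem:ring} gives
\[ |f(0)-H_n/n|\le N/w+o(1),\qquad f(1)=0. \]
By the chain rule, $-nLf'(\eps)$ is the sum, over edges and free sockets, of the entropy of that symbol given $Y$ and the other pins. The free sockets contribute at most $N/w+o(1)$ to $-f'$.

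With probability tending to one, the depth-$L$ neighborhood of an edge is a tree. Its law tends to the one described by $L$ iterations of $\Phi_\eps$. Discarding everything outside the tree can only increase the entropy, and gives $x^-_L$. Pinning the boundary can only decrease it, makes the outside irrelevant, and gives $x_L^+$. Thus
\[ e^+(\eps)-o(1)\le-f'(\eps)\le e^-(\eps)+N/w+o(1). \]
Integrating and using~\eqref{eq:slide}, we find that every limit point of $H_n/n$ is within $2N/w$ of $h_w$. Since $w$ is arbitrary, the limit exists.
\end{IEEEproof}

\subsection{The Bethe Formula}

\begin{thm}\label{thm:bethe}
For every template, $h=\max\{\cB(x):x\in\cP^{2r},\ \Phi(x)=x\}$. Also, $\cB(x)\le h$ whenever $\Phi(x)\succeq x$ or $x\succeq\Phi(x)$.
\end{thm}
\begin{IEEEproof}
Implied constants depend only on the template. Define
\[ U_\eps(x)=\frac1L\sum_{j\in[L]}\Psi((M_\eps x)_j)-(1-\eps)\cE(x). \]
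Suppose that $x'=\Phi_\eps x$ satisfies $x'\succeq x$ at all positions, or $x\succeq x'$ at all positions. Then~\eqref{eq:cvx} and Lemma~\ref{lem:pos} give
\begin{equation}\label{eq:up}
U_\eps(x')-U_\eps(x)\ge(1-\eps)\cE(x'-x)\ge0.
\end{equation}
Hence iteration from $x$ converges monotonically to a fixed point, without decreasing $U_\eps$. This remains true for other fixed boundary values. The same calculation applies to $\Phi$ and $\cB$, so the second assertion follows from the first.

Call a profile \emph{decreasing} if $x_j\succeq x_{j+1}$ for all $j$. This property is preserved by $\Phi_\eps$. Let $u(\eps)$ be the maximum of $U_\eps$ over decreasing fixed points of $\Phi_\eps$, attained at $x^\eps$. For any $\eps'$, the profiles $\Phi_{\eps'}x^\eps$ and $x^\eps$ are comparable. So~\eqref{eq:up} gives $u(\eps')\ge U_{\eps'}(x^\eps)$, with equality at $\eps'=\eps$.

The right side is a bounded polynomial in $\eps'$ of bounded degree. Therefore $u$ is Lipschitz, and wherever it is differentiable, Lemma~\ref{lem:node} gives
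\[ u'(\eps)=\frac1L\sum_{j\in[L]}\Big[x_j^\eps,\top-\sum_kg(k)x^\eps_{j+k}\Big]+\cE(x^\eps)=-\cE(x^\eps)+O(1/w). \]
Every fixed point lies between $x_L^-(\eps)$ and $x_L^+(\eps)$, and $u(1)=0$. By~\eqref{eq:slide} and Theorem~\ref{thm:chain},
\[ u(0)=h+O(1/w). \]

Let $\Phi(x)=x$. Start with the sequence that equals $x$ at all positions, including the boundary. It has $U_0=\cB(x)+O(1/w)$. Replace the left boundary by $\top$ and iterate upward to a fixed point. Then replace the right boundary by $\bot$ and iterate downward. Each replacement changes $U_0$ by $O(1/w)$, and the result is a decreasing fixed point. Hence $\cB(x)\le u(0)+O(1/w)$, and letting $w\to\infty$ gives $\cB(x)\le h$.

Conversely, let $x=x^0$. By~\eqref{eq:ord}, $\sum_j\|x_j-x_{j+1}\|=O(1)$, so $\sum_{j\in[L]}\|(M_0x)_j-x_j\|=O(w)$. It follows that
\[ \frac1L\sum_{j\in[L]}\|\Phi(x_j)-x_j\|=O(1/w),\qquad\frac1L\sum_{j\in[L]}\cB(x_j)=h+O(1/w). \]
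By Markov's inequality, some $j$ satisfies both $\|\Phi(x_j)-x_j\|=O(w^{-1/2})$ and $\cB(x_j)\ge h-O(w^{-1/2})$. As $w\to\infty$, Lemma~\ref{lem:compact} supplies a fixed point with $\cB\ge h$.
\end{IEEEproof}

\subsection{Tensor Networks}

The edges may also carry quantum systems. Suppose that node $v$ holds an arbitrary state $\varrho_v$ on a system $B_v$ and on a system $A_v$ consisting of one $d$-dimensional qudit per socket. Measure the two qudits of every edge in the Bell basis. Let $M$ consist of the graph and the outcomes, and let $B$ consist of all copies of the $B_v$. If $\varrho_v$ is purified by a system $E_v$, then $S(B|M)$ is the Born-averaged entanglement between the $B$ and $E$ legs of the resulting tensor network.

Define a template over $\Gamma=\mathbb Z_d^2$ as follows. A symbol $z$ applies the Weyl operator $P_z$ to its qudit if its class is positive, and applies $\overline{P_z}$ otherwise. Node $v$ then outputs $A_vB_v$. Let $h$ be the limiting entropy of this template, and let $h'$ be the limit when the $B_v$ are discarded.

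\begin{cor}\label{cor:tn}
We have $\lim_nS(B|M)/n=\sum_vS(B_v|A_v)_{\varrho_v}+h'-h$.
\end{cor}
\begin{IEEEproof}
Fix the graph and the edge differences. Up to a unitary, the output is the product of the $\varrho_v$, averaged on every edge under $P_z\otimes\overline{P_z}$. This average is the Bell measurement. Hence $H_n=nN+n\sum_vS(\varrho_v)-S(BM|\text{graph})$. Subtract this from the same identity without $B$, and apply Theorem~\ref{thm:chain}.
\end{IEEEproof}

\section{Noise Thresholds for LDPC Codes}

Let $h(W)$ be the limiting entropy per code bit of the $(d_v,d_c)$-regular ensemble on a BSCQ channel $W$. Theorem~\ref{thm:bethe} gives
\begin{equation}\label{eq:ldpc}
h(W)=\max\Big\{H(W\vn y^{\vn d_v})+d_vH(x)-\frac{d_v}{d_c}H(x^{\cn d_c})-d_vH(x\vn y)\Big\},
\end{equation}
where the maximum is over solutions in $\cP$ of $x=W\vn y^{\vn(d_v-1)}$ and $y=x^{\cn(d_c-1)}$. For output dimension $d$, let
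\[ W_p(z)=(1-p)W(z)+p\,\I/d,\qquad p^*=\sup\big(\{0\}\cup\{p\in[0,1]:h(W_p)=0\}\big). \]
By degradation, $h(W_p)$ is nondecreasing in $p$.

\begin{thm}\label{thm:threshold}
Fix $3\le d_v<d_c$ and consider optimal decoding of the regular ensemble on $W_p$, with errors averaged over the ensemble.
\begin{enumerate}
\item If $p>p^*$, the block-error probability tends to 1. The average Helstrom bit-error probability stays bounded away from 0.
\item If $p<p^*$, the block-error probability tends to 0.
\item There is an algorithm that takes a BSCQ channel $W$ with computable entries and a rational $\delta>0$, and returns $p^*$ to within $\delta$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Suppose that $h(W_p)>0$. The bit-error claim follows from Fano's inequality. Let $t=n^{2/3}$, and let $\Pi$ project onto the eigenvalues of the state of $Y$ that are at least $2^{-S(Y)-t}$. Then $\Tr\Pi\le2^{S(Y)+t}$, and $\Pi$ has probability $1-o(1)$ by Lemma~\ref{lem:var}.

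Given the graph, the state of $ZY$ is isometric to a product state. So, up to trace $o(1)$, its eigenvalues are at most $2^{-S(ZY)+t}$. By gentle measurement, any decoder $\{M_z\}$ succeeds with probability at most
\[ o(1)+2^{-S(ZY)+t}\sum_z\Tr[\Pi M_z\Pi]\le o(1)+2^{-H_n+2t}\to0. \]
Thus $h(W_p)>0$ forces the block error to 1, which proves the first claim.

Now let $p<p'$. Write $X$ for the codeword, $\ell=d_cn$ for its length, and $B$ for its output on $W_p$, and condition on the graph throughout. Erase each output independently with probability $\eps$. The derivative of the entropy in $\eps$ is the sum over $i$ of the information that $B_i$ gives about $X_i$, given the other unerased outputs. This derivative is nondecreasing in $\eps$. Also, $W_{p'}$ is a degraded version of the erased channel at $\eps=p'-p$. Therefore
\[ \frac1\ell\sum_iI(X_i:B_i|B_{\sim i})\le\frac{h(W_{p'})}{p'-p}+o(1), \]
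where $B_{\sim i}$ omits output $i$. Giving the receiver $k$ independent copies of $B_i$ shows that $H(X_i|B_{\sim i})\le H(W_p^{\vn k})+kI(X_i:B_i|B_{\sim i})$. Hence
\[ \frac1\ell\sum_iH(X_i|B)\le\eta_k+o(1),\qquad\eta_k=H(W_p^{\vn k})+\frac{k\,h(W_{p'})}{p'-p}. \]

Decode the whole codeword with the pretty good measurement. Its marginal on bit $i$ is the pretty good measurement for $X_i$. The error of that measurement is at most twice the Helstrom error~\cite{BK}. The Helstrom error is at most $H(X_i|B)$, since entropy dominates min-entropy. For $d_v\ge3$, there is a rational $\delta_0>0$ such that the minimum distance exceeds $\delta_0\ell$ with probability tending to one~\cite{Gallager,RU}. By Markov's inequality, the block error is at most
\begin{equation}\label{eq:block}
2\eta_k/\delta_0+o(1).
\end{equation}
If $h(W_{p'})=0$, then $W_p$ is not useless, because the code has positive rate. So $\eta_k\to0$ as $k\to\infty$, which proves the second claim.

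For rationals $p<p'$, use Theorem~\ref{thm:chain} to search in parallel for a certificate that $h(W_{p'})>0$ and for a certificate that $\eta_k<\delta_0/4$ for some $k$. We have just seen that one search must succeed. In the first case, $p^*\le p'$. In the second case,~\eqref{eq:block} keeps the block error away from 1, so $h(W_p)=0$ and $p^*\ge p$. Repeated trisection of $[0,1]$ locates $p^*$.
\end{IEEEproof}

Paired measurement is a degradation, so a fixed point of PMBPQM density evolution satisfies $\Phi(x)\succeq x$. By Theorem~\ref{thm:bethe}, evaluating the expression in~\eqref{eq:ldpc} at such a point gives a lower bound on $h(W)$. A positive value certifies that no decoder succeeds. The qubit-channel recursion of~\cite{BMP} therefore yields converse bounds as well as achievable ones.

\section{Optimal Messages versus Messages of Bounded Dimension}

In this section $\Gamma=\mathbb Z_2$. Replacing a BSCQ channel $x$ by $x'$ at one coordinate of a linear code changes the conditional entropy by at most $\|x-x'\|$. This follows from the chain rule, for any BSCQ channels at the other coordinates. The norm is the worst case over repetition codes of length two.

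Let $d^*(\delta)$ be the least $d$ such that every BSCQ channel is within $\delta$ of a mixture of BSCQ channels with output dimension at most $d$. For classical and pure-state channels, dimension 2 suffices with no error.

\begin{thm}\label{thm:uncomp}
The dimension $d^*(\delta)$ is finite for every $\delta>0$, but no computable function of $\ell$ bounds $d^*(1/\ell)$ for all $\ell\in\mathbb N$. Moreover, given rationals $c_i$ and computable BSCQ channels $V_i$, it is undecidable whether
\begin{equation}\label{eq:sup}
\sup_x\Big\{c_0+\sum_{i\ge1}c_iH(x\vn V_i)\Big\}
\end{equation}
is at least $0.8$ or at most $0.7$, under the promise that one of these holds. The supremum is over all BSCQ channels.
\end{thm}
\begin{IEEEproof}
Finiteness follows from Lemma~\ref{lem:compact}. The function in~\eqref{eq:sup} is affine and Lipschitz with constant $\sum|c_i|$, and its maximum in a fixed dimension is computable by searching a net. A computable bound on $d^*$ would thus make~\eqref{eq:sup} computable. It remains to prove undecidability.

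\emph{Step 1: Entropies determine moments.} Write $x(z)=\sigma^{1/2}(\I+(-1)^zT)\sigma^{1/2}$, and let $\sigma_i$ be the eigenvalues of $\sigma$. Call a functional of $x$ \emph{accessible} if we can compute uniform approximations to it, to any accuracy, by linear combinations of $1$ and functionals $H(x\vn V)$.

For even $k$ and a function $F$ on $\mathbb R^k/\mathbb R(1,\ldots,1)$, define
\[ \Lambda_F(x)=\sum_{i_1,\ldots,i_k}(\sigma_{i_1}\cdots\sigma_{i_k})^{1/k}\,T_{i_1i_2}\cdots T_{i_ki_1}\,F(\ln\sigma_{i_1},\ldots,\ln\sigma_{i_k}). \]
If $F(\theta)=\int_{\sum t_j=0}\hat F(t)e^{it\cdot\theta}dt$, then $\Lambda_F=\int\hat F(t)\Tr[\sigma^{1/k+it_1}T\cdots\sigma^{1/k+it_k}T]\,dt$. H\"older's inequality gives $|\Lambda_F|\le\|\hat F\|_{L^1}$.

When $T$ is scaled by $\mu$, the Holevo information in nats is $\sum_kJ_k\mu^k$ with $|J_k|\le2$. By~\eqref{eq:Jk} in Appendix~\ref{app:exp}, $J_k=\Lambda_G/k$, where
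\[ G(\theta)=\int_{\mathbb R}\prod_{j=1}^kf(\theta_j-u)\,du,\qquad f(u)=\frac{e^{u(1-1/k)}}{1+e^u}. \]
The transform $\hat G(t)$ is proportional to $\prod_j1/\sin(\pi(1/k+it_j))$, so it never vanishes.

Check-node combining takes tensor products of the pairs $(\sigma,T)$. By~\eqref{eq:pair} and finite differences in $\mu$, the functional $J_k(x\cn V)$ is accessible for every computable $V$. Choose $V$ on $\mathbb C^k$ with
\[ \sigma'\propto\operatorname{diag}(e^{\theta'_1},\ldots,e^{\theta'_k}),\qquad T'=\tfrac12(e^{i\phi}C+e^{-i\phi}C^\dagger), \]
where $C$ is the cyclic shift. This channel is BSCQ, with $U=\operatorname{diag}((-1)^j)$. The coefficient of $e^{ik\phi}$ in $J_k(x\cn V)$ comes from the $k$ paths that go once around the cycle. It equals $2^{-k}(\det\sigma')^{1/k}\Lambda_{G(\cdot+\theta')}(x)$. A discrete Fourier transform in $\phi$ shows that this functional is accessible.

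The functions $e^{it\cdot\theta'}\hat G(t)$ span a dense subspace of $L^1$. Indeed, if a bounded function annihilates them all, its product with $\hat G$ has zero Fourier transform. For any computable Gaussian $F$, we can therefore search through rational combinations with rational $\theta'$ until the $L^1$ error is as small as desired. So $\Lambda_F$ is accessible.

\emph{Step 2: Moments encode games.} We use the following form of $\mathrm{MIP}^*=\mathrm{RE}$~\cite{MIP,MNY}. From a Turing machine, one can compute a two-player game with two properties. If the machine halts, the game is won with certainty by projective measurements on a finite-dimensional maximally entangled state. Otherwise, every finite-dimensional strategy wins with probability at most $1/2$.

Index the measurement operators of both players by $i\in[m]$, and let $B_1,\ldots,B_m$ be any positive contractions. For each question, let $S$ be the sum of the operators $mB_i$ that belong to it, and replace each of them by
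\[ \max(1,S)^{-1/2}\,mB_i\,\max(1,S)^{-1/2}. \]
These operators form subnormalized measurements. Their winning probability on a maximally entangled state, after transposing the second player's operators, is the normalized trace of an expression $Q_0(B)$. By Weierstrass approximation, we can compute a noncommutative polynomial $Q$ with $\|Q(B)-Q_0(B)\|\le0.01$ for all such $B$.

For small $\eta>0$, let $\gamma(t)=\frac{\eta}{2\sqrt\pi}e^{-\eta^2t^2/4}$ and $\omega_i=5+i$. Define
\[ A_i=\int\gamma(t)e^{i\omega_it}\sigma^{it}T\sigma^{-it}dt,\qquad B_i=A_i^\dagger A_i,\qquad\Lambda(x)=\operatorname{Re}\Tr[\sigma Q(B)]. \]
Each nonconstant monomial of $Q$ contributes a functional $\Lambda_F$ with Gaussian $F$, so $\Lambda$ is accessible. We have $\|A_i\|\le1$. Integration by parts gives $\|[\ln\sigma,A_i]+\omega_iA_i\|\le\eta$, and hence $\|[\ln\sigma,B_i]\|\le2\eta$.

Suppose that the machine halts, and let $P_1,\ldots,P_m$ be the projections of a perfect strategy. Take
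\[ \sigma\propto\Big(\kb00+\sum_ie^{-\omega_i}\kb ii\Big)\otimes\I,\qquad T=m^{-1/2}\sum_i(\kb0i+\kb i0)\otimes P_i. \]
This defines a BSCQ channel, with $U=(2\kb00-\I)\otimes\I$. The block $\kb00$ has probability above $0.99$, and $B_i=\kb00\otimes P_i/m+O(me^{-1/\eta^2})$. Thus $\Lambda\ge0.9$ for computably small $\eta$.

Suppose that the machine does not halt, and let $x$ be arbitrary. We use Connes' spectral-projection argument~\cite{Connes}. Let $\Pi_s$ project onto the eigenvalues of $\sigma$ above $s$, so that $\sigma=\int_0^\infty\Pi_s\,ds$. For $B=B_i$, the bound $|u-v|\le(u+v)|\ln(u/v)|$ and Cauchy--Schwarz give
\[ \int_0^\infty\|[\Pi_s,B]\|_2^2\,ds=\sum_{j,l}|B_{jl}|^2|\sigma_j-\sigma_l|\le2\|[\ln\sigma,B]\|\le4\eta. \]
On the range of $\Pi_s$, the operators $\Pi_sB_i\Pi_s$ are positive contractions. Therefore
\[ \operatorname{Re}\Tr[\Pi_sQ(B)]\le0.51\Tr\Pi_s+C_Q\|\Pi_s\|_2\sum_i\|[\Pi_s,B_i]\|_2, \]
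where $C_Q$ is computable from $Q$. Integration gives $\Lambda\le0.51+2mC_Q\sqrt\eta$, which is at most $0.6$ for computably small $\eta$.

Approximating $\Lambda$ to within $0.1$ now reduces the halting problem to~\eqref{eq:sup}.
\end{IEEEproof}

\section{Conclusions}

For regular LDPC ensembles with $3\le d_v<d_c$ on depolarized BSCQ channels, the Helstrom threshold is sharp, is characterized by density evolution, and can be computed. The underlying entropy formula holds for every template. The computation uses whole trees, and Theorem~\ref{thm:uncomp} shows that this cannot be avoided by a computable choice of message dimension that works for all channels.

The trees have $\exp(O(w^2))$ nodes, so the method is not practical, and we have not evaluated any threshold numerically. We also make no claim about efficient decoding or about the behavior at $p=p^*$. It remains open whether the particular messages generated by qubit channels admit a much faster approximation, and how close the bounds obtained from PMBPQM are to $p^*$.

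\appendices

\section{Moment Expansion for CQ Channels}\label{app:exp}

Let $a$ be a uniform symbol with side information $Y$. Let $\rho_\alpha$ be the state of $Y$ given $a=\alpha$, let $\sigma=\E\rho_a$, and restrict $Y$ to the support of $\sigma$. For each nontrivial character $\chi$ of $\Gamma$, put
\[ T_a^\chi=\sigma^{-1/2}\,\E[\chi(a)\rho_a]\,\sigma^{-1/2},\qquad T_\alpha=\sum_{\chi\ne1}\overline{\chi(\alpha)}\,T_a^\chi. \]
Then $\|T_a^\chi\|\le1$ and $-\I\le T_\alpha\le(q-1)\I$. The \emph{$\mu$-noisy} version of $a$ replaces it by an independent uniform symbol with probability $1-\mu$. Its conditional states are $\rho_\alpha^\mu=\sigma^{1/2}(\I+\mu T_\alpha)\sigma^{1/2}$. Its mutual information with $Y$ is the trace of
\[ D^\mu(a)=\E_\alpha\,\rho^\mu_\alpha(\ln\rho_\alpha^\mu-\ln\sigma). \]
For $\tau=(z_0,\ldots,z_k;\chi_1,\ldots,\chi_k)$, define
\[ K_\tau(a)=\sigma^{z_0}T_a^{\chi_1}\sigma^{z_1}\cdots T_a^{\chi_k}\sigma^{z_k}. \]

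\begin{lem}\label{lem:exp}
For $\mu<1/q$, we have $D^\mu=\sum_{k\ge2}\mu^kD_k$, where $\|D_k\|_1\le2q^k$ and
\[ D_k(a)=\int K_\tau(a)\,\nu_k(d\tau). \]
The finite complex measure $\nu_k$ depends only on $k$ and $\Gamma$. On its support, $\sum z_j=1$, $\operatorname{Re}z_0\ge1/2$, and $\operatorname{Re}z_j\ge1/(4k)$ for all $j$. If two sequences of symbols satisfy $\Tr D_k(a_n)-\Tr D_k(a_n')\to0$ for every $k$, then the difference of their conditional entropies tends to zero.
\end{lem}
\begin{IEEEproof}
Write $T=T_\alpha$. For $s>0$, put $F=\sigma/(\sigma+s)$, $F_0=\sqrt{s\sigma}/(\sigma+s)$, and $R=F^{1/2}TF^{1/2}$. The resolvent formula for the logarithm gives
\begin{equation}\label{eq:log}
\ln\rho_\alpha^\mu-\ln\sigma=\int_0^\infty(\sigma+s)^{-1/2}\big[\mu R-\mu^2R(\I+\mu R)^{-1}R\big](\sigma+s)^{-1/2}ds.
\end{equation}
The coefficient of $\mu^k$ is
\[ L_k=(-1)^{k-1}\int_0^\infty F_0TFT\cdots FTF_0\,\frac{ds}s, \]
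with $k$ factors $T$. Since $\int F_0^2\,ds/s=\I$, we have $\|L_k\|\le\|T\|^k$. Also, $D_k=\E_\alpha[\sigma L_k+\sigma^{1/2}T\sigma^{1/2}L_{k-1}]$, with $L_0=0$. The term $k=1$ vanishes because $\E_\alpha T_\alpha=0$.

Extract the factor $(\sigma/s)^{-1/4}$ from the first $F_0$, and $(\sigma/s)^{1/(4k)}$ from each $F$ and from the last $F_0$. The extracted powers of $s$ cancel. Each remaining factor is a Schwartz function of $\ln\sigma-\ln s$. Fourier inversion and integration over $\ln s$ express $L_k$ as an integral of
\[ \sigma^{-1/4+it_0}T\sigma^{1/(4k)+it_1}\cdots T\sigma^{1/(4k)+it_k} \]
against an integrable function on $\{\sum t_j=0\}$. Expanding $T$ in characters gives $\nu_k$.

The spectrum of $R$ lies in $[-1,q-1]$. By~\eqref{eq:log}, $\Tr D^\mu$ extends analytically to $\mathbb C\setminus((-\infty,-1/q]\cup[1,\infty))$, with locally uniform bounds that do not depend on the dimension. By Vitali's theorem, convergence of the Taylor coefficients implies convergence at every $\mu\in[0,1)$. Finally, adding noise to $a$ changes $H(a|Y)$ by at most the entropy of the noise, which tends to zero as $\mu\to1$.
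\end{IEEEproof}

Differentiation gives $\frac d{d\mu}\Tr D^\mu=\E_\alpha\Tr[\sigma^{1/2}T_\alpha\sigma^{1/2}(\ln\rho^\mu_\alpha-\ln\sigma)]$. For $q=2$, where $T_\alpha=\pm T$, the odd coefficients vanish. The even ones are
\begin{equation}\label{eq:Jk}
J_k=\Tr D_k=\frac1k\int_0^\infty\Tr\Big[\Big(T\frac{\sigma}{\sigma+s}\Big)^k\Big]ds,\qquad|J_k|\le2.
\end{equation}

We need two facts about products $\sigma^{z_0}X_1\sigma^{z_1}\cdots X_k\sigma^{z_k}$ with $\sum z_j=1/p\le1$, all $\operatorname{Re}z_j\ge\eta>0$, and bounded $X_j$. First, H\"older's inequality bounds the $p$-norm by $\prod\|X_j\|$. Cauchy's estimates then make the product Lipschitz in $z$, uniformly in the dimension. Second, the product is uniformly continuous in each $X_j$ for the norm $\|X\|_\sigma=\|\sigma^{1/2}X\sigma^{1/2}\|_1$. This follows from H\"older's inequality and the interpolation inequality (see~\cite{Beigi})
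\begin{equation}\label{eq:interp}
\|\sigma^\eta X\sigma^\eta\|_{1/(2\eta)}\le\|X\|^{1-2\eta}\|X\|_\sigma^{2\eta}.
\end{equation}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:compact}]
Let $a_n$ be the inputs of a sequence of channels $x_n$. The functions $\tau\mapsto\Tr K_\tau(a_n)$ are bounded and equicontinuous. Pass to a subsequence along which they converge pointwise for every $k$. For an independent channel with input $b$, we have $K_\tau(a_n+b)=K_\tau(a_n)\otimes K_\tau(b)$. Hence $\Tr D_k(a_n+b)$ is Cauchy, uniformly in that channel. By Lemma~\ref{lem:exp}, so is the conditional entropy of $a_n+b$. The perfect channel gives $H(x_n)$, so~\eqref{eq:pair} shows that $x_n$ is Cauchy in $\cP$.
\end{IEEEproof}

\section{Decoupling for Local Observations}\label{app:dec}

\subsection{Concentration}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:var}]
The orderings are uniform, so they add only a constant to $\ln\sigma$. Fix them. The nodes and noise variables are independent sites with a product state $\omega$. Regard $O=\ln\sigma$ as an operator on these sites by substituting the values of the classical symbols.

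Site $v$ affects a set $A$ of registers of bounded total dimension $d_A$. Let $O_v=\ln\sigma_{A^c}$, which acts trivially on site $v$. In Hilbert--Schmidt space, let $P_v$ project the $v$-th tensor factor onto $\omega_v^{1/2}$. Then $P_v$ fixes $O_v\omega^{1/2}$. Since $1-\prod P_v\le\sum(1-P_v)$,
\[ \operatorname{Var}(O)\le\sum_v\|(O-O_v)\omega^{1/2}\|_2^2. \]
Expand a summand in eigenbases of $\sigma$ and $\I_A\otimes\sigma_{A^c}$, and use $\ln^2u\le u+1/u$. The summand is at most $\Tr[\sigma^2\sigma_{A^c}^{-1}]+d_A$. This is at most $2d_A$, because $\sigma\le d_A\,\I_A\otimes\sigma_{A^c}$. The conditional variance is therefore $O(n)$.

A transposition in one ordering changes at most two classical symbols, so it changes the conditional mean $-S(\sigma)$ by $O(1)$. Revealing the orderings one entry at a time gives a martingale with $O(n)$ bounded increments. The conditional mean thus also has variance $O(n)$.
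\end{IEEEproof}

\subsection{Stability of Likelihood Operators}

The next lemma is a stable form of Petz's theorem, proved by the method of~\cite{Petz,CV}.

\begin{lem}\label{lem:stab}
Let $\psi,\phi$ be faithful states on $YC$ with $\psi\ge\kappa\phi$, for a fixed $\kappa>0$. Suppose that $\delta=D(\psi\|\phi)-D(\psi_Y\|\phi_Y)\to0$. Then, uniformly in the dimensions and for each real $t$,
\[ \|(\ln\psi-\ln\phi-\ln\psi_Y+\ln\phi_Y)\phi^{1/2}\|_2\to0,\qquad\|(\psi^{it}\phi^{-it}-\psi_Y^{it}\phi_Y^{-it})\phi^{1/2}\|_2\to0. \]
\end{lem}
\begin{IEEEproof}
Let $\Delta(X)=\psi X\phi^{-1}$ and $X_s=\Delta(\Delta+s)^{-1}(\I)$. For the inner product $(X,X')_s=\Tr[X^\dagger\psi X']+s\Tr[X^\dagger X'\phi]$, we have $(X,X_s)_s=\Tr[X^\dagger\psi]$. So the corresponding operator $X_s^Y$ for the marginals is the orthogonal projection of $X_s$ onto the operators on $Y$. The difference $d_s=X_s-X_s^Y$ satisfies $(d_s,d_s)_s=\Tr[\psi d_s]$.

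For $u>0$, we have
\[ \ln u=\int_0^\infty\Big(\frac u{u+s}-\frac1{1+s}\Big)\frac{ds}s,\qquad u^{it}-1=\frac{\sin\pi it}\pi\int_0^\infty\Big(\frac u{u+s}-\frac1{1+s}\Big)s^{it}\frac{ds}s. \]
It therefore suffices to bound $\int\|d_s\phi^{1/2}\|_2\,ds/s$. The first identity also gives
\[ \delta=\int(d_s,d_s)_s\frac{ds}s\ge\int\|d_s\phi^{1/2}\|_2^2\,ds, \]
which controls every compact interval in $(0,\infty)$. For the tails, use $u/(u+s)\le\sqrt{u/s}$ and $s/(u+s)\le\sqrt{s/u}$. They give $\|d_s\phi^{1/2}\|_2\le2\min(s^{-1/2},(s/\kappa)^{1/2})$, which is integrable against $ds/s$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:dec}}

Negate the $b_i$, so that differences become sums, and write $a=a_0$ and $b=b_0$. By exchangeability, $I(a:b|Y)\to0$. By Lemma~\ref{lem:exp}, it suffices to show that
\[ \Tr D_k(a+b)-\Tr D_k(a+b')\to0\qquad\text{for each }k. \]
We prove this along an arbitrary free ultrafilter, whose limits are denoted by $\lim$. Boundedness and equicontinuity in $\tau$ allow us to exchange these limits with integrals against $\nu_k$.

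\emph{Step 1: The two symbols generate commuting algebras.} Write $X(\zeta)=\sigma^\zeta X\sigma^{-\zeta}$. Let $\mathfrak A$ be the $C^*$-algebra of bounded sequences of operators on $Y$ for which $t\mapsto X(it)$ is norm-continuous, uniformly in $n$. Gaussian averages of $X(it)$ approximate $X$ in norm. They are \emph{analytic}, meaning that $\zeta\mapsto X(\zeta)$ is an entire $\mathfrak A$-valued function.

The set $\mathfrak J=\{X\in\mathfrak A:\lim\|X\sigma^{1/2}\|_2=0\}$ is a closed left ideal, invariant under $X\mapsto X(it)$. It is also a right ideal, because
\[ \|XX'\sigma^{1/2}\|_2\le\|X\sigma^{1/2}\|_2\,\|X'(-1/2)\| \]
for analytic $X'$. Write $\equiv$ for equality in $\mathfrak A/\mathfrak J$.

Use the $\frac12$-noisy versions of $a$ and $b$. Let $\rho_\alpha$, $\rho_\beta'$, and $\rho_{\alpha\beta}$ be the states of $Y$ given the first, the second, and both. Put
\[ u_t=\rho_\alpha^{it}\sigma^{-it},\qquad v_t=(\rho_\beta')^{it}\sigma^{-it},\qquad\tilde u_t=\rho_{\alpha\beta}^{it}(\rho_\beta')^{-it}. \]
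All these states lie between $\sigma/4$ and $q^2\sigma$. Their logarithms thus differ by bounded operators, so the three families are uniformly Lipschitz in $t$. The identities
\[ u_{s+t}=u_s\,u_t(is),\qquad\tilde u_{s+t}=\tilde u_s\,v_s\,\tilde u_t(is)\,v_s^\dagger, \]
and the analogous one for $v$, show that they belong to $\mathfrak A$.

Lemma~\ref{lem:stab}, with $C$ the noisy version of $b$, gives $\tilde u_t\equiv u_t$. The two identities then show that $v_s$ commutes with $u_s^\dagger u_{s+t}$ modulo $\mathfrak J$. Taking $t=-s$ first, we conclude that $v_s$ commutes with every $u_t$.

Let $\mathfrak A_a$ be the $C^*$-algebra generated by the $u_t$ for all $t$ and $\alpha$, and define $\mathfrak A_b$ from the $v_t$. These algebras are invariant under $X\mapsto X(it)$, and they commute modulo $\mathfrak J$. For analytic $P\in\mathfrak A_a$ and $Q\in\mathfrak A_b$, the function $\lim\Tr[\sigma P(\zeta)Q]$ is entire and bounded on vertical strips. It has period 1, since $\Tr[\sigma P(\zeta-1)Q]=\Tr[\sigma QP(\zeta)]$. It is therefore constant, and
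\begin{equation}\label{eq:kms}
\lim\Tr[\sigma PQ]=\lim\Tr[\sigma^{1/2}P\sigma^{1/2}Q].
\end{equation}

\emph{Step 2: The operator of the sum factors.} We claim that, for each $\eps>0$, there are analytic $S_a^\chi\in\mathfrak A_a$ and $S_b^\chi\in\mathfrak A_b$, of norm at most $2q$, such that
\begin{equation}\label{eq:S}
\lim\big(\|T_a^\chi-S_a^\chi\|_\sigma+\|T_b^\chi-S_b^\chi\|_\sigma+\|T_{a+b}^\chi-S_a^\chi S_b^\chi\|_\sigma\big)\le\eps.
\end{equation}
Let $\Delta(X)=\rho_\alpha X\sigma^{-1}$, and put $c_\alpha=\Delta^{1/2}e^{-\lambda^2(\ln\Delta)^2}(\I)$ for small $\lambda>0$. This is a Gaussian average of $\rho_\alpha^{1/2+it}\sigma^{-1/2-it}$, so $\|c_\alpha\|\le\sqrt q$. By Fourier inversion, it is also an integral of $u_t$ against a Schwartz function, so $c_\alpha\in\mathfrak A_a$. Since $1-e^{-u^2}\le|u|$,
\[ \|c_\alpha\sigma^{1/2}-\rho_\alpha^{1/2}\|_2\le\lambda\|\ln\rho_\alpha-\ln\sigma\|=O(\lambda). \]
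Define $c_\beta'$ from $v_t$, and $\tilde c$ from $\tilde u_t$, in the same way. Then $\tilde c\equiv c_\alpha$, and two applications of the last estimate give $\|\tilde cc_\beta'\sigma^{1/2}-\rho_{\alpha\beta}^{1/2}\|_2=O(\lambda)$. By Step 1,
\[ \lim\big\|\rho_{\alpha\beta}-\sigma^{1/2}c_\alpha^\dagger c_\alpha\,c_\beta'^\dagger c_\beta'\,\sigma^{1/2}\big\|_1=O(\lambda). \]
Take $S_a^\chi=2\E_\alpha[\chi(\alpha)c_\alpha^\dagger c_\alpha]$, and define $S_b^\chi$ likewise. Averaging the last estimate against $4\chi(\alpha)\chi(\beta)$ gives the third bound in~\eqref{eq:S}, and the first two follow in the same way. A final narrow Gaussian average makes these elements analytic.

\emph{Step 3: A covariance kernel.} Fix $k$, let $\eta=1/(8k)$, and put $\xi_\tau(a)=\sigma^{\eta-1/2}K_\tau(a)\sigma^{-\eta}$. Its exponents sum to $1/2$ and have real parts at least $\eta$. So the facts stated with~\eqref{eq:interp} apply to it in the Hilbert--Schmidt norm. Define
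\[ C(\tau,\tau')=\lim\big(\Tr[\xi_\tau(a)\xi_{\tau'}(b)]-\Tr K_\tau(a)\Tr K_{\tau'}(b)\big). \]

Replacing each $T_a^\chi$ by $S_a^\chi$ turns $K_\tau(a)$ into $\sigma P_\tau$ and $\xi_\tau(a)$ into $\sigma^{1/2}P_\tau(\eta)$, where
\[ P_\tau=\prod_{j=1}^kS_a^{\chi_j}(z_0+\cdots+z_{j-1}-1)\in\mathfrak A_a. \]
Define $Q_\tau\in\mathfrak A_b$ in the same way. By Step 1, replacing each $T_{a+b}^\chi$ by $S_a^\chi S_b^\chi$ turns $\lim\Tr K_\tau(a+b)$ into $\lim\Tr[\sigma P_\tau Q_\tau]$. Apply~\eqref{eq:kms} and let $\eps\to0$, using~\eqref{eq:interp} and~\eqref{eq:S}. We obtain $\lim\Tr K_\tau(a+b)=\lim\Tr[\xi_\tau(a)\xi_\tau(b)]$, and hence
\begin{equation}\label{eq:diag}
\lim\big(\Tr D_k(a+b)-\Tr D_k(a+b')\big)=\int C(\tau,\tau)\,\nu_k(d\tau).
\end{equation}

For fixed $\tau'$ and $\tau''$, define the centered operators
\[ F=Q_{\tau'}-\Tr[\sigma Q_{\tau'}]\,\I,\qquad F'=P_{\tau''}-\Tr[\sigma P_{\tau''}]\,\I. \]
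As $\eps\to0$, we have, uniformly in $\tau$,
\begin{equation}\label{eq:test}
\lim\Tr[K_\tau(a)F]\to C(\tau,\tau'),\qquad\lim\Tr[K_\tau(b)F']\to C(\tau'',\tau).
\end{equation}
To see the first limit, keep $F$ fixed and approximate the $T_a^\chi$ arbitrarily well. Then~\eqref{eq:kms} gives $\lim\Tr[K_\tau(a)F]=\lim\Tr[\xi_\tau(a)\sigma^{1/2}F(\eta)]$. Now let $\eps\to0$ in $F$. The second limit is symmetric.

\emph{Step 4: Concentration makes the kernel nilpotent.} Fix $0<\mu<1/q$ and take an independent copy of the entire system. For $i\in[m]$, let $d_i$ be the $\mu$-noisy version of $a_i+b_i'$. Let $\Sigma_i$ be the state of $(Y,Y',d_1,\ldots,d_i)$, and put
\[ \tilde g_i=\ln\Sigma_i-\ln\Sigma_{i-1}+\ln q. \]
Let $g_i$ be the same operator with $d_1,\ldots,d_{i-1}$ omitted. By data processing and exchangeability,
\[ I(d_i:d_{<i}|YY')\le I(a_i:a_{<i}|Y)+I(b_i:b_{<i}|Y)\to0, \]
uniformly in $i$. Apply Lemma~\ref{lem:stab} with $\phi=\Sigma_{i-1}$ and with $\psi$ its conditional state given a value of $d_i$. This gives $\|(\tilde g_i-g_i)\Sigma_m^{1/2}\|_2\to0$, uniformly in $i$.

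The sum of the $\tilde g_i$ telescopes, so it has variance $O(n)$ by Lemma~\ref{lem:var}. Since $n/m^2\to0$, the variance of $\bar g=m^{-1}\sum_ig_i$ tends to zero.

Let $F$ act on $Y$ and let $F'$ act on $Y'$. Their product is bounded and has mean zero, so $\Tr[\Sigma_m\bar g\,(F\otimes F')]\to0$. These operators are built from $b_0$ and $a_0'$, so they are unchanged by permutations of the ranks $1,\ldots,m$. Every $g_i$ therefore contributes equally, and
\[ \Tr[D^\mu(a_1+b_1')(F\otimes F')]\to0. \]
This holds for all small $\mu$, so it holds for the coefficient of $\mu^k$. By exchangeability, we may then replace $a_1$ by $a$ and $b_1$ by $b$, which gives
\[ \int\lim\Tr[K_\tau(a)F]\;\lim\Tr[K_\tau(b)F']\;\nu_k(d\tau)=0. \]
By~\eqref{eq:test},
\begin{equation}\label{eq:nil}
\int C(\tau'',\tau)\,C(\tau,\tau')\,\nu_k(d\tau)=0\qquad\text{for all }\tau',\tau''.
\end{equation}

Finally, form the Hilbert-space ultraproduct of the Hilbert--Schmidt spaces, with the bounded bilinear form $(X,X')=\lim\Tr[XX']$. The centered vectors $\bar\xi_\tau=\xi_\tau-(\Tr K_\tau)\sigma^{1/2}$ are bounded and continuous in $\tau$. They satisfy $(\bar\xi_\tau(a),\bar\xi_{\tau'}(b))=C(\tau,\tau')$. The operator
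\[ \mathcal RX=\int(\bar\xi_\tau(a),X)\,\bar\xi_\tau(b)\,\nu_k(d\tau) \]
is trace class, and its trace is the right side of~\eqref{eq:diag}. By~\eqref{eq:nil}, $\mathcal R^3=0$. A nilpotent trace-class operator has trace zero, which completes the proof. \hfill$\blacksquare$

\end{document}
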